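\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,hyperref}

\newcommand{\nh}[1]{\left\|#1\right\|_{h}}
\newcommand{\nd}[1]{\left\|#1\right\|_{\nabla,h}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CR}{\mathcal{D}}
\newcommand{\qi}{\mathrm{i}}
\newcommand{\qj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{An index obstruction to robust loss functions for local Discrete Variational Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An index obstruction to robust collocation losses}
\institute{}
\maketitle

\begin{abstract}
Collocation-based Robust Variational Physics-Informed Neural Networks (CRVPINN) test the residual with one Kronecker delta per unknown and weight it by an inverse Gram matrix. We show that the robustness results for the Laplace and Stokes problems cannot be extended to all well-posed problems by a local discretization rule. We construct an explicit real $4\times4$ second-order elliptic system with smooth coefficients on the unit square. It equals the Laplacian outside two discs, and its Dirichlet problem is well-posed. Consider any consistent rule that chooses a local stencil at each point from the coefficients near that point, and whose loss for the Laplacian is robust in the discrete $H^1_0$ norms. Its inf-sup constant for our system tends to zero, and is $O(h^p)$ if the rule has order $p$ and stencils of radius $O(h)$. Consistent local first-order formulations with the adjoint graph norm also fail, if they use the standard one-sided differences for the Laplacian. The cause is a Fredholm index carried by each disc. For well-posed smooth elliptic systems that differ from the Laplacian only inside finitely many separated interior Jordan domains, this is the only obstruction: a robust, consistent, local scheme that keeps the five-point stencil outside these domains exists if and only if each of them has index zero.
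\keywords{Robust loss \and Collocation methods \and Inf-sup stability \and Elliptic systems \and Fredholm index}
\end{abstract}

\section{Introduction}

Neural networks are now widely used to approximate solutions of Partial Differential Equations (PDEs). Physics-Informed Neural Networks \cite{raissi} minimize a strong residual, and their variational counterparts \cite{kharazmi} minimize a weak one. Robust VPINNs \cite{rojas} measure the weak residual in a dual norm, which ties the loss to the error. The CRVPINN method \cite{los} transfers this idea to a grid of collocation points with spacing $h$. Its loss satisfies
\begin{equation}\label{eq:robust}
\mathcal L(u)=\mathrm{RES}(u)^TG^{-1}\mathrm{RES}(u),\qquad
\frac{\sqrt{\mathcal L(u)}}{\mu_h}\le\|u-u_h\|\le\frac{\sqrt{\mathcal L(u)}}{\alpha_h},
\end{equation}
where $G$ is the Gram matrix and $u_h$ is the discrete solution. The loss is robust if $\mu_h$ and $1/\alpha_h$ stay bounded as $h\to0$.

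S\l{}u\.zalec, \L{}o\'s, Vilkha and Paszy\'nski \cite{dvf} provide a library for writing general discrete formulations on the unit square. They treat the Laplace problem in the discrete $H^1_0$ norm. They also derive robustness for a first-order Stokes formulation with the adjoint graph norm, using a discrete Babu\v{s}ka--Aziz inequality and matched forward and backward differences. At the continuous level, every well-posed problem has a robust loss. One may therefore hope that a sufficiently careful rule for choosing the differences extends these results to all well-posed problems.

General positive results exist for other kinds of discretization. Schaback \cite{schaback} obtains uniform stability by using more test conditions than unknowns, and Burman \cite{burman} treats noncoercive problems by adding an adjoint unknown. On the negative side, an invertible operator that is not a compact perturbation of a coercive one has \emph{some} divergent Galerkin method (see \cite{cws}). A topological obstruction for a particular one-dimensional collocation method appears in \cite{mls}. The Nielsen--Ninomiya theorem \cite{nn} excludes certain translation-invariant lattice operators by examining their symbols. We know of no earlier smooth, well-posed Dirichlet problem that defeats all local rules at once.

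In this paper, we construct such a problem (Theorem~\ref{thm:example}). For every consistent local rule that is robust for the Laplacian, the constant $\alpha_h$ of this problem is bounded by a multiple of the truncation error, up to an arbitrarily high power of the stencil radius (Theorem~\ref{thm:main}). Thus higher accuracy forces a worse bound on robustness. The rule may depend on the coefficients in any nonlinear or discontinuous way. Theorem~\ref{thm:first} gives the analogous bound for the first-order approach of \cite{dvf}. Theorem~\ref{thm:converse} gives the converse for smooth elliptic systems equal to the Laplacian near the boundary. In particular, our example does have a robust scheme with stencils of bounded width. Such a scheme must change the five-point stencil between the two discs, where the PDE is just the Poisson equation.

Several ingredients are classical. Elliptic problems of nonzero index in the plane were studied by Vol'pert \cite{volpert}. The conflict between a nonzero index and square matrices is basic to the finite section method \cite{gf}, also for invertible operators whose two halves have opposite indices \cite{ls}. Cutting and pasting operators is the idea of the relative index theorem \cite{gl}. Our localization lemma is modelled on interior estimates \cite{tw,ns}, and the correction in Section~\ref{sec:converse} generalizes Wilson's term \cite{wilson}.

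\section{Mathematical framework}

We use the setting of \cite{dvf}. Let $\Omega=(0,1)^2$, $h=1/N$ and $\Omega_h=\overline\Omega\cap h\mathbb Z^2$. Let $D_h$ be the space of real functions on $\Omega_h$, and let $D_{0,h}$ consist of those that vanish on $\partial\Omega$. Forward and backward differences are denoted by $\nabla_\pm$ and are set to zero where they are undefined. On $V_h=D_{0,h}^m$ we use
\[
(u,v)_h=h^2\sum_{x\in\Omega_h}u(x)\cdot v(x),\qquad \nd{v}=\nh{\nabla_+v}=\nh{\nabla_-v}.
\]
Continuous functions are identified with their grid values when they appear in discrete expressions. Constants $C$ do not depend on $h$, and all estimates are for sufficiently small $h$. The discrete product rule gives
\begin{equation}\label{eq:product}
\nd{\zeta v}\le \sup|\zeta|\,\nd{v}+\sqrt2\,\Lip(\zeta)\nh{v},
\end{equation}
where the supremum is over the points within distance $h$ of $\supp v$.

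Let $e_\nu=2\sin(\pi\nu_1x_1)\sin(\pi\nu_2x_2)$. The functions with $0<\nu_1,\nu_2<N$ form an orthonormal basis of $D_{0,h}$. They are eigenfunctions of the five-point operator $-\Delta_h$, with eigenvalues at least $4|\nu|^2$. For $\Lambda<N$, let $F_\Lambda$ be the space of $\R^m$-valued sine polynomials with $|\nu|\le\Lambda$, and let $P_\Lambda$ be the orthogonal projection of $V_h$ onto it. Then
\begin{equation}\label{eq:poincare}
\nh{v}\le\nd{v},\qquad \nh{v}\le\nh{P_\Lambda v}+\Lambda^{-1}\nd{v}.
\end{equation}
Let $\HH^s$ be the space of series $w=\sum w_\nu e_\nu$ with $\|w\|_s^2=\sum(\pi|\nu|)^{2s}|w_\nu|^2<\infty$. In particular, $\HH^1=H^1_0(\Omega)^m$ and $\HH^{-1}=H^{-1}(\Omega)^m$.

\subsection{Operators and their local indices}

Consider an operator with smooth real $m\times m$ coefficients,
\begin{equation}\label{eq:A}
Au=-\sum_{k,l=1}^2\partial_k(a^{kl}\partial_lu)+\sum_{k=1}^2a^k\partial_ku+a^0u,\qquad a^{12}=a^{21}.
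\end{equation}
We call it \emph{admissible} if it equals $-\Delta$ near $\partial\Omega$ and the matrix $a(x,\xi)=\sum a^{kl}(x)\xi_k\xi_l$ is invertible for all $x$ and all real $\xi\ne0$.

Reflection in the sides of $\Omega$ extends an admissible $A$ to a smooth elliptic operator on the torus $\R^2/(2\mathbb Z)^2$. The space $\HH^s$ consists of the $H^s$ functions on this torus that are odd in both variables. By standard elliptic theory, $A\colon\HH^s\to\HH^{s-2}$ is therefore Fredholm for every $s$. The kernels of $A$ and of its formal adjoint $A^*$ lie in every $\HH^s$, and the range of $A$ is the annihilator of $\ker A^*$. We call $A$ \emph{well-posed} if both kernels are trivial.

\begin{definition}
Let $O$ be open, with $\overline O\subset\Omega$ and $A=-\Delta$ near $\partial O$. Let $A_O$ equal $A$ in $O$ and $-\Delta$ elsewhere. The \emph{local index} of $A$ in $O$ is
\[
\ind(A,O)=\dim\ker A_O-\dim\ker A_O^*.
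\]
\end{definition}

\subsection{Schemes and rules}

A \emph{scheme} is a family of bilinear forms $b_h$ on $V_h\times V_h$. The discrete problem is $b_h(u_h,v)=(f,v)_h$ for all $v\in V_h$. With the Gram matrix of $\nd{\cdot}$, the loss is
\[
\mathcal L(u)=\sup_{\nd{v}=1}|b_h(u,v)-(f,v)_h|^2 .
\]
The best constants $\alpha_h$ and $\mu_h$ in \eqref{eq:robust} are the extreme singular values of $b_h$ in the norm $\nd{\cdot}$. Since the system is square,
\begin{equation}\label{eq:alpha}
\alpha_h=\inf_{\nd{v}=1}\ \sup_{\nd{u}=1}b_h(u,v).
\end{equation}
We call a scheme
\begin{itemize}
\item \emph{robust} if $\mu_h\le C$ and $\alpha_h\ge1/C$;
\item \emph{local}, with radius $\rho_h\ge h$, if $\rho_h\to0$ and $b_h(u,v)=0$ whenever the supports of $u$ and $v$ are more than $\rho_h$ apart;
\item \emph{consistent} with $A$, with error $\eps_h$, if $\eps_h\to0$ and, for some fixed integer $s\ge6$,
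\begin{equation}\label{eq:cons}
|b_h(w,v)-(Aw,v)_h|\le\eps_h\|w\|_s\nd{v}\qquad(w\in\HH^s,\ v\in V_h).
\end{equation}
\end{itemize}
It has \emph{order} $p$ if $\eps_h=O(h^p)$. The five-point scheme $(\nabla_+u,\nabla_+v)_h$ for $-\Delta$ is robust, local and of order two. When several schemes are considered, $s$, $\rho_h$ and $\eps_h$ denote values valid for all of them.

The \emph{row} of a scheme at a grid point $x$ is its restriction to test functions supported at $x$. Two schemes \emph{agree} on a set if their rows coincide at all its grid points. A \emph{local rule} assigns local schemes to operators so that the row at $x$ depends only on $h$, on $x$, and on the coefficients within distance $o(1)$ of $x$. This includes finite differences of any order, with any locally determined upwinding or stabilization, as well as bilinear finite elements on $\Omega_h$.

\begin{lemma}[Discrete commutator estimate]\label{lem:comm}
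Let $b_h$ be local and $1\le\Lambda\le1/\rho_h$. Put $[u]_\Lambda=\nd{u}+\Lambda\nh{u}$. For every Lipschitz function $\zeta$,
\[
|b_h(\zeta u,v)-b_h(u,\zeta v)|\le C\mu_h\Lip(\zeta)\Lambda^{-1}[u]_\Lambda[v]_\Lambda,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $\phi_k$ be the bilinear hat functions of a square mesh of size $1/\Lambda\ge h$. Put $u_k=\phi_ku$ and $v_k=\phi_kv$. The product rule and bounded overlap give $\sum_k[u_k]_\Lambda^2\le C[u]_\Lambda^2$, and likewise for $v$.

Expand the commutator over the pairs $(u_k,v_l)$. Only pairs whose supports are within distance $1/\Lambda$ contribute, and each index occurs in a bounded number of them. For such a pair we may subtract from $\zeta$ its value $c$ at a point of $\supp u_k$. By \eqref{eq:product},
\[
\nd{(\zeta-c)u_k}\le C\Lip(\zeta)\Lambda^{-1}[u_k]_\Lambda,
\]
and the same holds for $v_l$. The Cauchy--Schwarz inequality finishes the proof. \qed
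\end{proof}

A \emph{cutoff} will mean a smooth function $\zeta\colon\overline\Omega\to[0,1]$ equal to $1$ near $\partial\Omega$. We write $\zeta\prec\zeta'$ if $\zeta'=1$ on a neighborhood of $\supp\zeta$.

\begin{lemma}[Discrete localization]\label{lem:local}
Let $b_h^0$ be a robust local scheme consistent with $-\Delta$. Fix cutoffs $\zeta\prec\zeta'$ and $r\ge1$. Suppose that $v\in V_h$ satisfies $\nd{\zeta'v}\le1$ and
\begin{align}
|b_h^0(u,v)|&\le\eps_h\nd{u}&&\text{for all $u\in V_h$ supported in }\{\zeta'=1\},\label{eq:h1}\\
|(f,v)_h|&\le\eps_h\|f\|_s&&\text{for all }f\in\HH^s.\label{eq:h2}
\end{align}
Then $\nd{\zeta v}\le C(\eps_h+\rho_h^r)$, with $C$ independent of $v$.
\end{lemma}

\begin{proof}
By mollification, choose cutoffs $\zeta=\zeta_0\prec\zeta_1\prec\cdots$, all supported in $\{\zeta'=1\}$, with two properties. First, $\zeta_{n+1}=1$ within distance $c2^{-n}$ of $\supp\zeta_n$, for some $c>0$. Second, the derivatives of $\zeta_n$ of order $k\le s$ are bounded by $C2^{nk}$. Put $y_n=\nd{\zeta_nv}$. Since $\zeta_nv=\zeta_n\zeta'v$, we have $y_n\le C2^n$.

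Let $M>\max(2,1/c)$ be a constant to be chosen, and consider an index $n$ with $\Lambda=M2^n<1/\rho_h$. The constants up to \eqref{eq:step} do not depend on $M$ or $n$. For $f\in F_\Lambda$ and $k\in\{n,n+1\}$, the Leibniz rule gives $\|\zeta_kf\|_s\le C\Lambda^s\nh{f}$. Hence \eqref{eq:h2} implies
\begin{equation}\label{eq:low}
\nh{P_\Lambda(\zeta_kv)}\le C\eps_h\Lambda^s .
\end{equation}
Let $\nd{u}=1$, and split $u$ into $u_0=P_\Lambda u$ and $u_1=u-u_0$. We have $\Delta u_0\in F_\Lambda$, $\nh{\Delta u_0}\le C\Lambda^2$ and $\|u_0\|_s\le C\Lambda^s$. Consistency and \eqref{eq:low} give
\[
|b_h^0(u_0,\zeta_nv)|\le|(\Delta u_0,\zeta_nv)_h|+\eps_h\|u_0\|_sy_n\le C\eps_h\Lambda^{s+2}.
\]
By \eqref{eq:poincare} and \eqref{eq:low}, we also have $[u_1]_\Lambda\le2$ and $[\zeta_{n+1}v]_\Lambda\le2y_{n+1}+C\eps_h\Lambda^{s+1}$. Lemma~\ref{lem:comm}, applied to $u_1$ and $\zeta_{n+1}v$, yields
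\[
|b_h^0(u_1,\zeta_nv)|\le|b_h^0(\zeta_nu_1,\zeta_{n+1}v)|+CM^{-1}(y_{n+1}+\eps_h\Lambda^{s+1}).
\]
Since $\rho_h<c2^{-n}$, the first term on the right equals $|b_h^0(\zeta_nu_1,v)|$. This is at most $C\eps_h\Lambda$ by \eqref{eq:h1}. Robustness of $b_h^0$ and \eqref{eq:alpha} now give
\begin{equation}\label{eq:step}
y_n\le C_0\eps_h(M2^n)^{s+2}+C_0M^{-1}y_{n+1}.
\end{equation}
Fix $M$ so large that $C_0/M\le\vartheta=2^{-(s+r+3)}$. Let $n_*$ be the first index with $M2^{n_*}\ge1/\rho_h$. Iterating \eqref{eq:step}, we obtain
\[
y_0\le C_0\eps_hM^{s+2}\sum_{n\ge0}(2^{s+2}\vartheta)^n+C(2\vartheta)^{n_*}\le C(\eps_h+\rho_h^r).
\]
\qed
\end{proof}

\section{Strong formulation of the model problem}\label{sec:example}

Write $z=x_1+\qi x_2$, and identify $\R^4$ with the quaternions $\mathbb H=\C\oplus\C\qj$, where $\qj z=\bar z\qj$. All coefficients act by multiplication from the left. Put
\[
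\CR=\partial_1+\qi\partial_2,\qquad \CR^*=-\partial_1+\qi\partial_2,\qquad\text{so that }\CR^*\CR=-\Delta .
\]
We call $g=g_1+g_2\qj$ holomorphic if $\CR g=0$, and antiholomorphic if $\CR^*g=0$. These are the usual notions for $g_1$ and $g_2$. If $g$ is antiholomorphic, then $\qj g=-\bar g_2+\bar g_1\qj$ is holomorphic. For complex-valued $\varphi$ we have $\CR(\varphi g)=(\CR\varphi)g+\varphi\CR g$.

Let $B\subset\Omega$ be a closed disc with center $z_B$, and put $Z=z-z_B$. Choose a smooth real radial function $\chi=\chi(|Z|)$ that is supported in the interior of $B$, is a nonzero constant near $z_B$, and has integral zero over $B$. The quaternion $q=Z+\chi\qj$ never vanishes. Define
\begin{equation}\label{eq:L}
L_Bu=\CR^*\big(q^{-1}\CR(qu)\big),\qquad\text{with adjoint}\quad L_B^*u=\bar q\,\CR^*\big(\bar q^{-1}\CR u\big).
\end{equation}
Outside $\supp\chi$ the function $q=Z$ commutes with $\CR$, so both operators equal $-\Delta$ there. The principal symbol of $L_B$ is multiplication by $(\xi_1-\qi\xi_2)q^{-1}(\xi_1+\qi\xi_2)q$, a quaternion of modulus $|\xi|^2$. Thus both operators are admissible, with $m=4$.

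Fix any two disjoint closed discs $B_+,B_-\subset\Omega$, with centers $z_+,z_-$. Our model operator is
\begin{equation}\label{eq:model}
A_\star=\begin{cases}L_{B_+}&\text{in }B_+,\\ L_{B_-}^*&\text{in }B_-,\\ -\Delta&\text{elsewhere.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:example}
The operator $A_\star$ is admissible and well-posed. If $O$ is an open disc with $B_+\subset O$ and $\overline O\subset\Omega\setminus B_-$, then $\ind(A_\star,O)=4$.
\end{theorem}

The proof rests on a description of the solutions near one disc.

\begin{lemma}\label{lem:disc}
Let $B'\supset B$ be a concentric open disc, and let $u$ be smooth in $B'$.
\begin{enumerate}
\item[(i)] If $L_Bu=0$, then $u=U+Z^{-1}c$ in $B'\setminus B$, with $U$ harmonic in $B'$ and $c\in\mathbb H$.
\item[(ii)] If $L_B^*u=0$, then $u=U$ in $B'\setminus B$, with $U$ harmonic in $B'$ and $\CR U(z_B)=0$.
\end{enumerate}
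In both cases, if $u$ vanishes in $B'\setminus B$, then it vanishes in $B'$.
\end{lemma}

\begin{proof}
Put $\omega=Z^{-1}\int_0^{|Z|}\chi(t)\,t\,dt$. Near $z_B$ this equals $\chi(0)\bar Z/2$, so $\omega$ is smooth. It satisfies $\CR\omega=\chi$, and it vanishes outside $B$ because $\chi$ has integral zero.

In case (i), $g=q^{-1}\CR(qu)$ is antiholomorphic. Choose an antiholomorphic $\Gamma$ with $\CR\Gamma=g$. Then
\[
\CR(qu)=Zg+\chi\qj g=\CR(Z\Gamma+\omega\qj g).
\]
Hence $qu=Z\Gamma+\omega\qj g+H$ with $H$ holomorphic. Outside $B$ this reads $u=\Gamma+Z^{-1}H$, which has the stated form.

In case (ii), $g=\bar q^{-1}\CR u$ is antiholomorphic. Since $\bar q=\bar Z-\chi\qj$, the function $U=u+\omega\qj g$ satisfies $\CR U=\bar Zg$. So $U$ is harmonic and $\CR U(z_B)=0$.

If $u=0$ in $B'\setminus B$, then $g=0$ there, and hence in $B'$. Thus $qu$ in case (i), or $u$ in case (ii), is holomorphic and vanishes on an open set. \qed
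\end{proof}

\begin{proof}[of Theorem~\ref{thm:example}]
Admissibility follows from that of $L_{B_+}$ and $L_{B_-}^*$. Let $\Phi$ map $\Omega$ conformally onto the unit disc, with $\Phi(z_+)=0$. For $c\in\mathbb H$ put
\[
U_c=(1/\Phi-\overline\Phi)\,c,\qquad g_c=-2\overline{\Phi'}\,c .
\]
Then $\CR U_c=g_c$ away from $z_+$. By the maximum principle, the $U_c$ are the only harmonic functions in $\Omega\setminus\{z_+\}$ that vanish on $\partial\Omega$ and have a singular part of the form $(z-z_+)^{-1}c'$.

Suppose that $u\in\HH^1$ and $A_\star u=0$. By Lemma~\ref{lem:disc}, $u$ coincides outside the two discs with some $U_c$, and $g_c(z_-)=0$. Since $\Phi'$ has no zeros, $c=0$. The last part of the lemma gives $u=0$. The adjoint $A_\star^*$ has the form \eqref{eq:model} with the discs exchanged, so its kernel is trivial too.

For the index, note that $(A_\star)_O=L_{B_+}$. Take $q$, $Z$, $\omega$ for the disc $B_+$, and put
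\[
u_c=q^{-1}(ZU_c+\omega\qj g_c).
\]
This function is smooth in $\Omega$ and equals $U_c$ outside $B_+$. By Schwarz reflection it lies in $\HH^1$. Since $\CR(qu_c)=qg_c$, it belongs to $\ker L_{B_+}$. By Lemma~\ref{lem:disc} there are no other solutions, so this kernel has real dimension four. An element of $\ker L_{B_+}^*$ coincides outside $B_+$ with a function harmonic in $\Omega$ and zero on $\partial\Omega$. It therefore vanishes. \qed
\end{proof}

Seen from outside, the disc $B_+$ supplies four free parameters, and the disc $B_-$ imposes the four conditions that determine them. A collocation scheme has equally many equations and unknowns in each disc.

\section{Theoretical limits of local discrete weak formulations}

\subsection{The second-order formulation}

\begin{theorem}\label{thm:main}
Let $A$ be admissible with $\ind(A,O)>0$. Let $b_h$ be a local scheme consistent with $A$, and let $b_h^0$ be a robust local scheme consistent with $-\Delta$. Suppose that they agree on a fixed neighborhood of $\partial O$. Then, for every $r\ge1$, the inf-sup constant of $b_h$ satisfies
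\begin{equation}\label{eq:main}
\alpha_h\le C_r(\eps_h+\rho_h^r).
\end{equation}
\end{theorem}

\begin{proof}
Let $S$ be an open neighborhood of $\partial O$ on which $A=-\Delta$ and the schemes agree. The set $K=O\setminus S$ is compact. Choose cutoffs $\zeta\prec\zeta'$ with $\zeta=1$ near $\overline\Omega\setminus O$ and $\zeta'=0$ near $K$. Define
\begin{equation}\label{eq:glue}
c_h(u,v)=b_h(u,(1-\zeta)v)+b_h^0(u,\zeta v).
\end{equation}
This local scheme agrees with $b_h^0$ outside $K$. Since $A_O=(1-\zeta)A-\zeta\Delta$, it is consistent with $A_O$, with error $C\eps_h$.

Put $W=\ker A_O$ and $F=\ker A_O^*$, so that $\dim W>\dim F$. The space $W$ is finite-dimensional and consists of smooth functions. For small $h$ it therefore embeds in $V_h$, and $\|w\|_s\le C\nd{w}$ on $W$. Let $W^\perp$ be its orthogonal complement in $(V_h,\nd{\cdot})$. Consider the linear conditions
\begin{equation}\label{eq:count}
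c_h(u,v)=0\quad(u\in W^\perp),\qquad (f,v)_h=0\quad(f\in F).
\end{equation}
Their number is $\dim V_h-\dim W+\dim F<\dim V_h$. Hence they have a solution $v$ with $\nd{v}=1$.

For $w\in W$, consistency gives $|c_h(w,v)|\le C\eps_h\nd{w}$. Together with \eqref{eq:count}, this shows that
\begin{equation}\label{eq:small}
|c_h(u,v)|\le C\eps_h\nd{u}\qquad(u\in V_h).
\end{equation}
Every $f\in\HH^s$ can be written as $f=A_Ow+f_0$, with $f_0\in F$ and $\|w\|_s\le C\|f\|_s$. Using \eqref{eq:count}, consistency and \eqref{eq:small}, we get
\begin{equation}\label{eq:weak}
|(f,v)_h|=|(A_Ow,v)_h|\le|c_h(w,v)|+C\eps_h\|w\|_s\le C\eps_h\|f\|_s .
\end{equation}

The set $\{\zeta'=1\}$ has positive distance from $K$. So $b_h^0(u,v)=c_h(u,v)$ for all $u$ supported in it. Lemma~\ref{lem:local} applies to a fixed multiple of $v$ and gives $\nd{\zeta v}\le Ct$, where $t=\eps_h+\rho_h^r\to0$. Thus $\nd{(1-\zeta)v}\ge1/2$, while
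\[
|b_h(u,(1-\zeta)v)|\le|c_h(u,v)|+|b_h^0(u,\zeta v)|\le Ct\nd{u}\qquad(u\in V_h).
\]
Formula \eqref{eq:alpha} now gives \eqref{eq:main}. \qed
\end{proof}

\begin{corollary}\label{cor:rule}
Apply a local rule to $A_\star$ and to the four-component operator $-\Delta$.
\begin{enumerate}
\item[(i)] If both schemes are consistent and the scheme for $-\Delta$ is robust, then $\alpha_h\to0$ for $A_\star$.
\item[(ii)] If, in addition, both have order $p$ and radius $O(h^c)$ for some $c>0$, then $\alpha_h=O(h^p)$. For every exact solution $w\in\HH^s$ of $A_\star w=f$ there are then grid functions $u$ with
\[
\nd{u-w}=1,\qquad \mathcal L(u)=O(h^{2p}).
\]
\item[(iii)] If both schemes are robust, then for one of the two operators there is a smooth exact solution to which the discrete solutions do not converge in $\nd{\cdot}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For small $h$ the schemes agree near the boundary of the disc $O$ from Theorem~\ref{thm:example}. Theorem~\ref{thm:main} gives (i), and the bound in (ii) follows by taking $r\ge p/c$. If $e$ is a unit trial function realizing the smallest singular value, then $\sqrt{\mathcal L(w+e)}\le\eps_h\|w\|_s+\alpha_h$.

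For (iii), suppose that a robust scheme converges whenever the exact solution $w$ is a sine polynomial. The left side of \eqref{eq:cons} equals $|b_h(w-u_h,v)|$, so the consistency error tends to zero for each such $w$. The consistency errors are uniformly bounded linear maps on $\HH^4$. Sine polynomials are dense in $\HH^4$, and the unit ball of $\HH^6$ is compact in it. Hence the scheme is consistent. By (i), this cannot hold for both schemes. \qed
\end{proof}

Consistency keeps $\mu_h$ bounded away from zero. So in case (ii) the ratio $\mu_h/\alpha_h$ of the two bounds in \eqref{eq:robust} is at least a constant times $N^p$, and rescaling the loss does not help.

\subsection{The first-order formulation with the adjoint graph norm}

The Stokes formulation of \cite{dvf} introduces $\bm\sigma=\nabla u$ and measures the error in $L^2$. For \eqref{eq:A}, this leads to the system
\[
-\sum_{k,l}\partial_k(a^{kl}\sigma_l)+\sum_ka^k\sigma_k+a^0u=f,\qquad \bm\sigma-\nabla u=\bm g .
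\]
If $A$ is well-posed, elimination of $\bm\sigma$ shows that this system has a bounded inverse in $L^2$.

Let $\mathcal U_h=V_h\times D_h^{2m}$, with the norm $\nh{\cdot}$. A first-order scheme is a family of linear maps $\mathcal A_h$ on $\mathcal U_h$. Rows and locality are defined as before, using the form $(\mathcal A_hX,Y)_h$. Consistency now means that
\[
\nh{\mathcal A_h(w,\nabla_-w)-(Aw,0)}\le\eps_h\|w\|_s,\qquad\eps_h\to0 .
\]
For the Laplacian, the differences chosen in \cite{dvf} give
\begin{align*}
\mathcal A_h^0(u,\bm\sigma)&=(-\pi_0\nabla_+\cdot\bm\sigma,\ \bm\sigma-\nabla_-u),\\
(\mathcal A_h^0)^T(v,\bm\tau)&=(\pi_0\nabla_+\cdot\bm\tau,\ \bm\tau+\nabla_-v),
\end{align*}
where $\pi_0$ sets the boundary values to zero. With the adjoint graph norm on the test space, the inf-sup constant of $\mathcal A_h$ is
\[
\gamma_h=\inf_{Y\ne0}\frac{\nh{\mathcal A_h^TY}}{\big(\nh{Y}^2+\nh{\mathcal A_h^TY}^2\big)^{1/2}} .
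\]

\begin{theorem}\label{thm:first}
Let $A$ be admissible with $\ind(A,O)>0$, for example $A=A_\star$. Let $\mathcal A_h$ be a local first-order scheme that is consistent with $A$ and agrees with $\mathcal A_h^0$ on a fixed neighborhood of $\partial O$. Then $\gamma_h\le C_r(\eps_h+h^2+\rho_h^r)$ for every $r\ge1$.
\end{theorem}

\begin{proof}
Increase $\eps_h$ by $Ch^2$, so that it also bounds the consistency errors of $\mathcal A_h^0$ and of the five-point scheme. Take $K,\zeta,\zeta',W,F,t$ as in the proof of Theorem~\ref{thm:main}, and put $\mathcal C_h=(1-\zeta)\mathcal A_h+\zeta\mathcal A_h^0$. Embed $W$ in $\mathcal U_h$ by $w\mapsto(w,\nabla_-w)$. The same dimension count gives $Y=(v,\bm\tau)$ with $\nh{Y}=1$, $Y\perp\mathcal C_hW^\perp$ and $v\perp F$. As in \eqref{eq:small} and \eqref{eq:weak}, consistency of $\mathcal C_h$ with $A_O$ yields
\[
\nh{\mathcal C_h^TY}\le C\eps_h,\qquad |(f,v)_h|\le C\eps_h\|f\|_s\quad(f\in\HH^s).
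\]
The functions $\mathcal C_h^TY$ and $(\mathcal A_h^0)^TY$ coincide at distance greater than $\rho_h$ from $K$. Thus $\pi_0\nabla_+\cdot\bm\tau$ and $\bm\tau+\nabla_-v$ have norm $O(\eps_h)$ on a neighborhood of $\supp\zeta'$. In particular, $\nd{\zeta'v}\le C$. For $u\in V_h$ supported in $\{\zeta'=1\}$, summation by parts gives
\[
(\nabla_-u,\nabla_-v)_h=(\nabla_-u,\bm\tau+\nabla_-v)_h+(u,\nabla_+\cdot\bm\tau)_h=O(\eps_h)\nd{u}.
\]
Choose $\zeta\prec\zeta''\prec\zeta'$. Lemma~\ref{lem:local}, for the five-point scheme, gives $\nd{\zeta''v}\le Ct$. Hence both $v$ and $\bm\tau$ have norm $O(t)$ on a neighborhood of $\supp\zeta$. By the product rule,
\[
\nh{\zeta Y}+\nh{(\mathcal A_h^0)^T(\zeta Y)}\le Ct .
\]
So $(1-\zeta)Y$ has norm at least $1/2$, and its image under $\mathcal A_h^T$ is $\mathcal C_h^TY-(\mathcal A_h^0)^T(\zeta Y)$, of norm $O(t)$. \qed
\end{proof}

\section{Construction of robust discrete weak formulations}\label{sec:converse}

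We return to second-order schemes and show that the local indices are the only obstruction.

\begin{theorem}\label{thm:converse}
Let $A$ be admissible and well-posed. Let $O_1,\dots,O_J$ be smooth Jordan domains with disjoint closures in $\Omega$, and suppose that $A=-\Delta$ outside a compact subset of $O=\bigcup O_n$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\ind(A,O_n)=0$ for every $n$.
\item[(b)] There is a robust local scheme consistent with $A$ that agrees with the five-point scheme outside a fixed compact subset of $O$.
\end{enumerate}
In (b) one can take $\rho_h=O(h)$ and $\eps_h=O(h)$. Condition (a) always holds if $J=1$.
\end{theorem}

We use the index formula for the plane (\cite{fedosov}, see also \cite[\S19.3]{hormander}). Consider an elliptic classical pseudodifferential system of order zero on $\R^2$ that is the identity outside a compact set and has principal symbol $a$. Its index in $L^2$ is
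\begin{equation}\label{eq:index}
\pm\frac1{24\pi^2}\int_{\R^2\times S^1}\operatorname{tr}\,(a^{-1}da)^3 ,
\end{equation}
with a sign fixed by the orientation. We also use two standard topological facts. The group $\pi_2(GL_m(\R))$ is trivial, and an element of $\pi_3(GL_m(\C))$ is trivial if and only if the integral of $\operatorname{tr}(a^{-1}da)^3$ over it vanishes.

Let $\Delta^{-1}$ be the inverse of the Dirichlet Laplacian, and let $\phi\in C_c^\infty(\Omega)$ equal $1$ near $\overline O$. Up to a compact operator, $-A_{O_n}\Delta^{-1}$ equals $I-(A_{O_n}+\Delta)\Delta^{-1}\phi$, to which \eqref{eq:index} applies. Thus $\ind(A,O_n)$ is the integral \eqref{eq:index} for the symbol of $A$, taken over $O_n\times S^1$. In particular, the local indices add up to the index of $A$, which is zero.

\begin{lemma}\label{lem:homotopy}
Assume (a). There is a continuous family $a_t(x,\xi)\in GL_m(\C)$, for $0\le t\le1$ and $|\xi|=1$, with $a_0=a$, $a_1=I$ and $a_t(x,-\xi)=\overline{a_t(x,\xi)}$. It equals $I$ for $x$ outside a compact subset of $O$.
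\end{lemma}

\begin{proof}
We work in one $O_n$. Choose a closed Jordan domain $Q\subset O_n$ whose interior contains the part of the support of $a-I$ that lies over $O_n$. The map $x\mapsto a(x,(1,0))$ equals $I$ on $\partial Q$. Since $\pi_2(GL_m(\R))=0$, there is a real homotopy $g_t$ from $I$ to this map, relative to $\partial Q$. Then $g_t^{-1}a$ deforms $a$, through real even symbols, to a symbol $a'$ that equals $I$ at $\xi=\pm(1,0)$. This deformation does not change \eqref{eq:index}.

The restriction of $a'$ to the product of $Q$ and the upper half circle equals $I$ on the boundary. It therefore defines an element of $\pi_3(GL_m(\C))$. The map $\xi\mapsto-\xi$ preserves both $a'$ and the orientation, so the integral over this element is half of the total, which is zero. Contract the restriction to $I$ relative to its boundary, and extend the contraction to the lower half circle by complex conjugation. \qed
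\end{proof}

\begin{proof}[of Theorem~\ref{thm:converse}]
The local indices add up to zero, which gives the last statement. It also shows that one of them is positive if (a) fails, and then Theorem~\ref{thm:main} excludes (b). From now on, assume (a).

\smallskip\noindent\emph{Construction of the symbol.}
For $\theta\in[-\pi,\pi]^2\setminus\{0\}$ put
\[
d_k=e^{\qi\theta_k}-1,\qquad\lambda=|d_1|^2+|d_2|^2,\qquad
M_0(x,\theta)=\lambda^{-1}\sum_{k,l}a^{kl}(x)\bar d_kd_l .
\]
Then $M_0=a(x,\theta/|\theta|)+O(|\theta|)$. For small $\delta>0$, define $M_1$ as follows.
\begin{itemize}
\item For $|\theta|\le\delta$, it equals $M_0$.
\item For $\delta\le|\theta|\le2\delta$, it interpolates linearly from $M_0$ to $a(x,\theta/|\theta|)$.
\item For $2\delta\le|\theta|\le3\delta$, it equals $a_t(x,\theta/|\theta|)$ with $t=|\theta|/\delta-2$.
\item For $|\theta|\ge3\delta$, it equals $I$.
\end{itemize}
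The inverse of $M_1$ is uniformly bounded. The function $(M_1-M_0)/\lambda$ is continuous, is periodic in $\theta$, and vanishes for $x$ outside a compact subset of $O$. Its Fourier coefficients are real, by the conjugation symmetry. Using Fej\'er means in $\theta$ and mollification in $x$, we approximate it uniformly by a finite sum
\[
c(x,\theta)=\sum_\nu c_\nu(x)e^{\qi\nu\cdot\theta},\qquad c_\nu\in C_c^\infty(O;\R^{m\times m}).
\]
If the approximation is close enough, $M=M_0+\lambda c$ satisfies $|M^{-1}|\le C_0$ for all $x$ and all $\theta\ne0$.

\smallskip\noindent\emph{The scheme.}
Let $\tau^\nu$ be the shift by $h\nu$, and define
\begin{align*}
b_h(u,v)={}&\sum_{k,l}(a^{kl}\nabla_{l+}u,\nabla_{k+}v)_h+\Big(\sum_ka^k\nabla_{k+}u+a^0u,\,v\Big)_h\\
&+h^2\sum_\nu(c_\nu\tau^\nu\Delta_hu,\Delta_hv)_h .
\end{align*}
This scheme has radius $O(h)$ and is the five-point scheme outside a compact subset of $O$. The first line is bounded, and it is consistent of order one by summation by parts and Taylor's formula. By the inverse inequality $h\nh{\Delta_hv}\le C\nd{v}$, the second line is bounded and contributes $O(h)$ to the consistency error. It remains to bound $\alpha_h$ from below. Put $\beta(v)=\sup_{\nd{u}=1}b_h(u,v)$.

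\begin{claim}
$\nd{v}\le C_1(\beta(v)+\nh{v})$ for all $v\in V_h$.
\end{claim}

Regard $V_h$ as a space of functions on the discrete torus $h\mathbb Z^2/\mathbb Z^2$, and extend $b_h$ to that torus by the same formula. If we omit the lower-order terms and freeze the coefficients at $x$, the symbol of $b_h$ is $h^{-2}\lambda M(x,\theta)$.

Choose finitely many smooth periodic functions $\phi_n$ with $\sum\phi_n^2=1$. Let $\phi_0$ be supported in the interior of the region where $b_h$ is the five-point scheme. For $n\ge1$, let $\phi_n$ be supported in a small disc in $\Omega$ with center $x_n$. Put $T_0=I$, and let $T_n$ be the Fourier multiplier $M(x_n,\theta)^{-1}$, set to zero at $\theta=0$. These multipliers are real and are bounded by $C_0$ in both $\nh{\cdot}$ and $\nd{\cdot}$. Set
\[
w_n=T_n(\phi_nv),\qquad u=\sum_n\phi_nw_n .
\]
Then $u\in V_h$ and $\nd{u}\le C\nd{v}$.

Write $E=\nd{v}\nh{v}$. We have $\nh{w_n}\le C\nh{v}$ and $h\nd{v}\le C\nh{v}$, so the product rule gives
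\[
b_h(\phi_nw_n,v)=b_h(w_n,\phi_nv)+O(E),\qquad \sum_n\nd{\phi_nv}^2=\nd{v}^2+O(E).
\]
By Parseval's identity, the frozen principal form takes the value $\nd{\phi_nv}^2$ on the pair $(w_n,\phi_nv)$. The constant $C_0$ does not depend on the partition. We can therefore take the discs so small that unfreezing the coefficients changes this value by at most half. The lower-order terms contribute $O(E)$. Altogether $b_h(u,v)\ge\frac12\nd{v}^2-CE$, which proves the claim.

\smallskip
Finally, fix $\Lambda=2C_1$. The claim and \eqref{eq:poincare} give
\[
\nd{v}\le2C_1\big(\beta(v)+\nh{P_\Lambda v}\big).
\]
For $f\in F_\Lambda$, well-posedness provides $w=A^{-1}f$ with $\|w\|_s\le C\nh{f}$. By consistency,
\[
|(f,v)_h|\le C\big(\beta(v)+h\nd{v}\big)\nh{f}.
\]
Taking $f=P_\Lambda v$, we conclude that $\nd{v}\le C\beta(v)$ for small $h$. By \eqref{eq:alpha}, the scheme is robust. \qed
\end{proof}

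For $A_\star$, we may take $J=1$ and let $O_1$ consist of neighborhoods of the two discs joined by an arbitrarily thin fixed corridor. Changing the stencil in $O_1$ then restores robustness. The proof also provides a stable stencil for every frozen-coefficient operator of $A_\star$. So the obstruction in Theorem~\ref{thm:main} cannot be detected from the symbol at any single point.

\section{Conclusions}

Well-posedness of a smooth elliptic Dirichlet problem on the unit square is not enough for a local rule to produce a robust CRVPINN loss. In the discrete $H^1_0$ norms, a local rule of order $p$ with bounded stencil width that is robust for the Laplacian has $\mu_h/\alpha_h\ge cN^p$ on the system \eqref{eq:model}. The first-order approach of \cite{dvf} also loses robustness on this system. Within the class of Theorem~\ref{thm:converse}, one integer per inclusion decides whether the five-point stencil can be kept outside the inclusions.

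The example is not strongly elliptic, and it does not contradict the results of \cite{dvf} for the Laplace and Stokes problems. Our lower bounds concern square discretizations of the given equations in the stated norms. They do not cover additional test functions, adjoint unknowns, normal equations or other Gram matrices. We have not determined whether a local rule attains the rate $h^p$ in Corollary~\ref{cor:rule}.

\end{document}
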